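# A RELAXED EXTRAGRADIENT METHOD WITH UNBOUNDED DELAYS FOR A GENERAL SYSTEM OF VARIATIONAL INEQUALITIES, FIXED POINT AND EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam proved that an anchored three-stage iteration in a Hilbert space converges strongly to the nearest common solution, when one exists, of a fixed point problem, an equilibrium problem and a system of variational inequalities with two inverse-strongly monotone mappings. We let each stage work with an outdated input. We assume that the anchor weights are less than 1 and tend to 0, that the relaxation weights stay away from 1, and that the resolvent parameters stay away from 0. Convergence for all data and starting points then forces one scalar recursion to tend to zero. We determine exactly the coefficients for which this necessary condition is also sufficient for every pattern of delays. A second sufficient condition contains Kumam's theorem and admits all bounded delays under his hypotheses. For constant relaxation, the anchor weights $cn^{-\nu}$, $0<\nu\le1$, tolerate all delays of order $n^\kappa$, $0\le\kappa<1$, if and only if $\nu+\kappa\le1$. Nonincreasing, nonsummable anchor weights with constant relaxation tolerate independent identically distributed delays if and only if the mean delay is finite.

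MSC(2020): Primary: 47J26, 47H09; Secondary: 47J20, 65K15.

Keywords: Equilibrium problem, fixed point, variational inequality, Halpern iteration, unbounded delays.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the fixed point set of a nonexpansive mapping $S:C\to C$. For a bifunction $f:C\times C\to\mathbf R$, we put
$$EP(f)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$. Ceng, Wang and Yao [3] studied the system
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.1}$$
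in the unknown $(x^*,y^*)\in C\times C$. Let $\Omega$ be the set of first components of its solutions, and put $\Gamma=F(S)\cap\Omega\cap EP(f)$.

Kumam [12] combined their method with the resolvent $T_r$ of $f$ (see Lemma 2.1). His iteration starts at $x_1=u$ and reads
$$\begin{cases}u_n=T_{r_n}x_n,\\ y_n=P_C(I-\mu B)u_n,\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_C(I-\lambda A)y_n.\end{cases}\tag{1.2}$$
His Theorem 3.1 states that $x_n\to P_\Gamma u$ strongly if $\Gamma\ne\emptyset$, $\alpha_n+\beta_n+\gamma_n=1$ and
$$\begin{gathered}\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,\\ \liminf r_n>0,\qquad \sum|r_{n+1}-r_n|<\infty.\end{gathered}\tag{1.3}$$
Related results treat viscosity terms [13], countable families of mappings [7] and strict pseudocontractions [4]. The conditions on the coefficients go back to Halpern [8], Wittmann [20] and Suzuki [18]. It is well known that the last condition in (1.3) can be avoided by the technique of Maingé [14].

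In these results every stage waits for the preceding one. The stages of (1.2) solve different subproblems, however, and it is natural to run them concurrently, each using whatever input is available. We therefore take maps $d_1,d_2,d_3:\mathbf N\to\mathbf N=\{1,2,\dots\}$ with $d_i(n)\le n$, and arbitrary $u,x_1\in H$, and consider
$$\begin{cases}u_n=T_{r_n}x_{d_1(n)},\\ y_n=P_C(I-\mu B)u_{d_2(n)},\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_C(I-\lambda A)y_{d_3(n)}.\end{cases}\tag{1.4}$$
Put $d=d_1\circ d_2\circ d_3$. The total delay at step $n$ is $n-d(n)$.

Unbounded delays are classical for contractions in a maximum norm [1]. For nonexpansive mappings in Hilbert space, Peng, Xu, Yan and Yin [16] and Heaton and Censor [10] obtained weak convergence with bounded delays and step sizes limited by the delay bound. Hannah and Yin [9] obtained weak convergence with unbounded delays, either under decay assumptions on their distribution or along subsequences of bounded delay. Combettes and Eckstein [5] gave a strongly convergent splitting method with bounded delays. The methods of Mishchenko, Iutzeler and Malick [15] for convex minimization, and of Wu, Liu, Magnússon and Johansson [21] for averaged mappings, use step sizes independent of the delays. Several of these works allow different coordinates or summands to have different ages. Scheme (1.4) does not, so our results do not contain theirs. We know of no earlier characterization of the delays tolerated by an anchored iteration for nonexpansive mappings.

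Here we study (1.4) when $\alpha_n<1$, $\alpha_n\to0$, $\limsup\beta_n<1$ and $\inf r_n>0$. Convergence for all data and starting points requires that the sequence
$$e_1=1,\qquad e_{n+1}=\beta_ne_n+\gamma_ne_{d(n)}\tag{1.5}$$
tend to zero. Without delays, this is the condition $\sum\alpha_n=\infty$. We prove the following (Theorems 3.1 and 3.3).

- The condition $e_n\to0$ is sufficient for every $d$ if and only if the coefficients satisfy an explicit condition (R). This condition holds, for instance, when $\alpha_n/(1-\beta_n)$ has bounded variation.
- Without (R), the condition $e_n\to0$ is still sufficient when the delays are short in a sense (S). This case contains Kumam's theorem.

Section 4 derives sharp thresholds for deterministic and random delays. When both (R) and (S) fail, we do not characterize the individual delay patterns that give convergence.

## 2. Preliminaries

If $x=\sum\lambda_i\xi_i$ is a finite convex combination in $H$, then for every $z\in H$,
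$$\|x-z\|^2=\sum\lambda_i\big(\|\xi_i-z\|^2-\|\xi_i-x\|^2\big).\tag{2.1}$$
The bifunction $f$ is subject to the usual assumptions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** (Combettes and Hirstoaga [6]) *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one point $T_rx\in C$ such that*
$$f(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(f)$.*

For $r\le r'$, the definition gives $T_{r'}x=T_r\big(\frac r{r'}x+(1-\frac r{r'})T_{r'}x\big)$. Hence
$$\|T_rx-T_{r'}x\|\le\|x-T_{r'}x\|.\tag{2.2}$$

**Lemma 2.2.** (Ceng et al. [3]) *Let $G=P_C(I-\lambda A)P_C(I-\mu B)$. A pair $(x^*,y^*)$ solves (1.1) if and only if $x^*=Gx^*$ and $y^*=P_C(I-\mu B)x^*$. In particular, $\Omega=F(G)$.*

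The next fact is standard.

**Lemma 2.3.** *If $\Gamma\neq\emptyset$ and $r>0$, then $W=SGT_r$ is nonexpansive on $H$ and $F(W)=\Gamma$.*

**Proof.** Each of the mappings $V=T_r,\ I-\mu B,\ P_C,\ I-\lambda A$ satisfies
$$\|Vx-Vy\|^2\le\|x-y\|^2-c\|(x-y)-(Vx-Vy)\|^2$$
for some $c>0$. So $W$ is nonexpansive, and clearly $\Gamma\subset F(W)$. Let $x=Wx$ and $p\in\Gamma$. No factor of $W$ can decrease the distance between the successive images of $x$ and $p$. By the inequality above, each factor of $GT_r$ therefore preserves their difference. Thus $T_rx=x$ and $Gx=x$, and then $Sx=x$. ∎

**Lemma 2.4.** (Browder [2], Halpern [8]) *Let $W:H\to H$ be nonexpansive with $F(W)\ne\emptyset$, and let $u\in H$. For each $s>0$ there is a unique $w_s$ with $w_s-Ww_s=s(u-w_s)$. Moreover, $w_s\to P_{F(W)}u$ strongly as $s\to0$.*

Comparing the iterates with $w_s$ is a familiar device; see, e.g., [17]. We use it in a form that can be summed along arbitrary sequences of indices.

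**Lemma 2.5.** *In the setting of Lemma 2.4, let $z=P_{F(W)}u$, and let $\mathbb B$ be a closed ball centered at $z$. For every $\eta>0$ there is a Lipschitz function $g:\mathbb B\to[0,\infty)$ such that*
$$2\langle u-z,Wx-z\rangle+g(Wx)\le\eta+g(x)\quad\text{for all }x\in\mathbb B.$$

**Proof.** We have $W\mathbb B\subset\mathbb B$. Since $Wx-Ww_s=(Wx-w_s)+s(u-w_s)$, nonexpansiveness gives
$$\|Wx-w_s\|^2+2s\langle u-w_s,Wx-w_s\rangle\le\|x-w_s\|^2.$$
By Lemma 2.4, $\langle u-w_s,v-w_s\rangle\to\langle u-z,v-z\rangle$ uniformly in $v\in\mathbb B$ as $s\to0$. So we may take $g=\|\cdot-w_s\|^2/s$ with $s$ small. ∎

From now on, the coefficients satisfy:

- (C1) $\alpha_n,\beta_n,\gamma_n\ge0$, $\ \alpha_n+\beta_n+\gamma_n=1$ and $\alpha_n<1$;
- (C2) $\alpha_n\to0$ and $\limsup\beta_n<1$.

For $i\le n$ put $\rho(i,n)=\prod_{k=i}^{n-1}\beta_k$, an empty product being 1. Define the *effective anchor weights* by
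$$a_1=0,\qquad a_{n+1}=\alpha_n+\beta_na_n.$$
Put also $p_n=\rho(1,n)$, and $c_{n,j}=\gamma_j\rho(j+1,n)$ for $j<n$. By induction,
$$a_n+p_n+\sum_{j<n}c_{n,j}=1,\qquad e_n=p_n+\sum_{j<n}c_{n,j}e_{d(j)},\qquad e_n>0.\tag{2.3}$$
By (C2), we have $a_n\to0$, $\liminf\gamma_n>0$, $\sum_np_n<\infty$, and $\sum_{n>j}c_{n,j}<\infty$ for each $j$.

For $\delta\in(0,1)$, call a pair $i<j$ a *$\delta$-rise* if
$$a_i\le(1-\delta)a_j\qquad\text{and}\qquad\delta\rho(i,j)\le a_j.$$
Thus the effective weight grows by a fixed factor over an interval long enough for the product of the $\beta_k$ to become small. Our three conditions are the following.

- **(F)** The sequence (1.5) tends to $0$.
- **(R)** For every $\delta\in(0,1)$ and all $\delta$-rises $(i_k,j_k)$ with $i_1<j_1<i_2<j_2<\cdots$, we have $\sum_ka_{j_k}<\infty$.
- **(S)** The product $\beta_{d(n)}\cdots\beta_n$ is positive for large $n$, and $a_{n+1}/(\beta_{d(n)}\cdots\beta_n)\to0$.

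Condition (R) does not involve the delays. Condition (F) implies $d(n)\to\infty$, because $e_{n+1}\ge\gamma_ne_{d(n)}$ and every $e_i$ is positive.

**Lemma 2.6.** *Assume (F). Let $\eta\ge0$, let $\sigma_n\ge0$ be summable, and let $\{U_n\}$ be a real sequence such that*
$$U_n\le\sum_{j<n}c_{n,j}U_{d(j)}+\eta a_n+\sigma_n$$
*for all large $n$. Then $\limsup U_n\le\eta$.*

**Proof.** Suppose that the inequality holds for $n>m$. Choose $L\ge0$ with $U_n\le Le_n$ for $n\le m$. Induction and (2.3) give
$$U_n\le\eta+Le_n+\sum_{m<k\le n}\sigma_k\quad\text{for all }n.$$
Let $n\to\infty$, and then $m\to\infty$. ∎

The next lemma is the only place where (R) enters the convergence proof. The auxiliary sequence $b_k$ below is the play operator of hysteresis theory [11].

**Lemma 2.7.** *Assume (R). Let $\{g_n\}\subset[0,1]$ and $\delta\in(0,1)$. For $i<n$, put*
$$\omega(i,n)=\begin{cases}a_n(g_i-g_n-\delta)&\text{if }\delta\rho(i,n)\le a_n,\\ a_n\min\{g_i-g_n,0\}&\text{otherwise.}\end{cases}$$
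*For every $\varepsilon>0$ and every sufficiently large $m$, there are numbers $\Psi_n\in[0,\varepsilon]$, $n\ge m$, such that*
$$\omega(i,n)\le\Psi_n-\Psi_i\qquad(m\le i<n).$$

**Proof.** Call $(i,n)$ *long* in the first case and *short* in the second. Let
$$\psi_m=\sup\Big\{\sum_{k=1}^N\omega(n_{k-1},n_k):\ N\ge0,\ m\le n_0<\dots<n_N\Big\}\in[0,\infty].$$
We claim that $\psi_m\to0$.

Fix $m\le n_0<\dots<n_N$. Put $I_k=[(1-\delta)a_{n_k},a_{n_k}]$ if $(n_{k-1},n_k)$ is long, and $I_k=[0,a_{n_k}]$ if it is short. Let $b_0=0$, and let $b_k$ be the point of $I_k$ nearest to $b_{k-1}$. In both cases
$$\omega(n_{k-1},n_k)\le b_k(g_{n_{k-1}}-g_{n_k}).$$
Summation by parts gives
$$\sum_{k=1}^N\omega(n_{k-1},n_k)\le\sum_{k=1}^N(b_k-b_{k-1})g_{n_{k-1}}-b_Ng_{n_N}\le\sum_{k=1}^N(b_k-b_{k-1})^+.$$

Divide $\{0,\dots,N\}$ into consecutive pieces, starting a new piece at each $k$ with $b_k<b_{k-1}$. At such an index, $b_k=a_{n_k}$. On every piece, $b$ is nondecreasing. If it is not constant there, let $l$ be the last index of the piece with $b_l>b_{l-1}$. Then $(n_{l-1},n_l)$ is long and $b_l=(1-\delta)a_{n_l}$. So the increase of $b$ on the piece is at most $a_{n_l}$. If the piece starts at $k>0$, then moreover $k<l$ and
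$$a_{n_k}<(1-\delta)a_{n_l},\qquad\delta\rho(n_k,n_l)\le\delta\rho(n_{l-1},n_l)\le a_{n_l}.$$
That is, $(n_k,n_l)$ is a $\delta$-rise. Hence
$$\sum_{k=1}^N\omega(n_{k-1},n_k)\le\sup_{n\ge m}a_n+\sum_q a_{j_q}$$
for finitely many $\delta$-rises with $m\le i_1<j_1<i_2<j_2<\cdots$.

If the nonincreasing sequence $\psi_m$ did not tend to $0$, there would be such finite families arbitrarily far out, with $\sum_qa_{j_q}$ bounded below by a positive constant. Concatenating infinitely many of them would contradict (R). This proves the claim.

Now take any $m$ with $\psi_m\le\varepsilon$. Define $\Psi_n$ as the largest of the sums in the definition of $\psi_m$ that have $n_N=n$. Then $0\le\Psi_n\le\varepsilon$. Appending $n$ to a maximizing sequence for $i$ gives $\Psi_n\ge\Psi_i+\omega(i,n)$. ∎

## 3. Main results

We first prove the convergence theorem, and then show in what sense (F) and (R) are necessary.

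**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ satisfy (A1)–(A4). Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, with $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$. Let $S:C\to C$ be nonexpansive, and suppose that $\Gamma=F(S)\cap\Omega\cap EP(f)\neq\emptyset$. Given $u,x_1\in H$, generate $\{x_n\}$ by (1.4). Assume that*

(i) *(C1) and (C2) hold, and $\inf r_n>0$;*

(ii) *(F) holds;*

(iii) *at least one of (R) and (S) holds.*

*Then $x_n\to z=P_\Gamma u$ and $y_{d_3(n)}\to y=P_C(z-\mu Bz)$ strongly, and $(z,y)$ solves (1.1).*

**Proof.** Put $r=\inf r_n$ and $W=SGT_r$. By Lemma 2.3, $z=P_{F(W)}u$. Write
$$r_j'=r_{d_2(d_3(j))},\qquad v_j=SGT_{r'_j}x_{d(j)},\qquad\theta_j=\|x_{d(j)}-T_{r_j'}x_{d(j)}\|.$$
Firm nonexpansiveness of $T_{r'_j}$ and (2.2) give
$$\|v_j-z\|^2\le\|x_{d(j)}-z\|^2-\theta_j^2,\qquad\|v_j-Wx_{d(j)}\|\le\theta_j.\tag{3.1}$$
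Since $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nv_n$, we have
$$x_n=a_nu+p_nx_1+\sum_{j<n}c_{n,j}v_j.\tag{3.2}$$
By induction, all $x_n$ and $v_n$ lie in the closed ball $\mathbb B$ with center $z$ and radius $R=\max\{\|u-z\|,\|x_1-z\|\}$.

*Step 1: three estimates.* Put $Q_n=\|x_n-z\|^2$, $\ell_n=2\langle u-z,x_n-z\rangle$, and
$$D_n=p_n\|x_1-x_n\|^2+\sum_{j<n}c_{n,j}\big(\|v_j-x_n\|^2+\theta_j^2\big).$$
Apply (2.1) to (3.2). Using (3.1) and $\|u-z\|^2-\|u-x_n\|^2\le\ell_n$, we obtain
$$Q_n\le\sum_{j<n}c_{n,j}Q_{d(j)}+a_n\ell_n-D_n+R^2p_n.\tag{3.3}$$

Next, let $i<n$ and $\rho(i,n)>0$. By (3.2),
$$x_i-x_n=a_i(u-x_n)+p_i(x_1-x_n)+\sum_{j<i}c_{i,j}(v_j-x_n).$$
Here $p_i=p_n/\rho(i,n)$ and $c_{i,j}=c_{n,j}/\rho(i,n)$. The Cauchy–Schwarz inequality therefore gives
$$\|x_i-x_n\|\le2Ra_i+\big(D_n/\rho(i,n)\big)^{1/2}.\tag{3.4}$$

Fix $\eta>0$ and take $g$ from Lemma 2.5. Choose $M\ge1$ so that $g\le M$ on $\mathbb B$, and so that both $g$ and $x\mapsto2\langle u-z,x-z\rangle+g(x)$ are $M$-Lipschitz there. Put $\xi_{n,j}=\|v_j-x_n\|+\theta_j$. By (3.1), $\|x_n-Wx_{d(j)}\|\le\xi_{n,j}$. Lemma 2.5 at the point $x_{d(j)}$ now yields
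$$\ell_n\le\eta+g(x_{d(j)})-g(x_n)+M\xi_{n,j}\qquad(j<n).\tag{3.5}$$
Note also that
$$\sum_{j<n}c_{n,j}\xi_{n,j}^2\le2D_n.\tag{3.6}$$

*Step 2: the case (S).* Take $j=n-1$ in (3.5), and put $i=d(n-1)$. Since $c_{n,n-1}=\gamma_{n-1}$, (3.4) and (3.6) give, for large $n$,
$$\ell_n\le\eta+2MRa_i+M\big(D_n/\rho(i,n)\big)^{1/2}+M\big(2D_n/\gamma_{n-1}\big)^{1/2}.$$
By Young's inequality,
$$a_n\ell_n-D_n\le a_n\Big(\eta+2MRa_i+\frac{M^2a_n}{2\rho(i,n)}+\frac{M^2a_n}{\gamma_{n-1}}\Big).$$
The last three terms in parentheses tend to $0$, by $d(n)\to\infty$, (S) and (C2). So (3.3) and Lemma 2.6 give $\limsup Q_n\le2\eta$.

*Step 3: the case (R).* Choose $\delta\in(0,1)$ with $M^2\delta\le\eta$. Apply Lemma 2.7 with $g_n=g(x_n)/M$ and $\varepsilon=\eta/M$. Take $m$ so large that also $2MRa_i\le\eta$ for $i\ge m$, and put $\Psi_i=0$ for $i<m$. We claim that
$$a_n\big(g(x_i)-g(x_n)\big)\le M(\Psi_n-\Psi_i)+2\eta a_n+\tfrac12D_n\qquad(m\le i<n).\tag{3.7}$$

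If $\delta\rho(i,n)\le a_n$, the left side equals $M\omega(i,n)+M\delta a_n$, and (3.7) follows. Otherwise $a_n/\rho(i,n)<\delta$, and the left side equals $M\omega(i,n)+a_n(g(x_i)-g(x_n))^+$. By (3.4) and Young's inequality,
$$a_n\big(g(x_i)-g(x_n)\big)^+\le\eta a_n+\tfrac12D_n+\frac{M^2a_n^2}{2\rho(i,n)}\le2\eta a_n+\tfrac12D_n.$$
This proves (3.7).

Combine (3.5) and (3.7) with $Ma_n\xi_{n,j}\le\frac14\xi_{n,j}^2+M^2a_n^2$. For every $j<n$ with $d(j)\ge m$, we get
$$a_n\ell_n\le3\eta a_n+M(\Psi_n-\Psi_{d(j)})+\tfrac12D_n+\tfrac14\xi_{n,j}^2+M^2a_n^2.\tag{3.8}$$
Only finitely many $j$ satisfy $d(j)<m$. Hence
$$\sigma_n=p_n+\sum_{j<n,\ d(j)<m}c_{n,j}$$
is summable. The remaining weights $c_{n,j}$ add up to $1-a_n-\sigma_n$. Multiply (3.8) by these weights and sum. Using (3.6), $\Psi_n\ge0$ and $|\ell_n|\le2R^2$, we obtain
$$a_n\ell_n-D_n\le3\eta a_n+M\Psi_n-M\sum_{j<n}c_{n,j}\Psi_{d(j)}+(M^2+2R^2)a_n^2+2R^2\sigma_n.$$
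By (3.3), the numbers $U_n=Q_n-M\Psi_n$ therefore satisfy
$$U_n\le\sum_{j<n}c_{n,j}U_{d(j)}+4\eta a_n+3R^2\sigma_n$$
for large $n$. Lemma 2.6 gives $\limsup U_n\le4\eta$. Since $M\Psi_n\le\eta$, we conclude that $\limsup Q_n\le5\eta$.

In both cases $\eta$ was arbitrary, so $x_n\to z$. The mapping $P_C(I-\mu B)T_{r_n'}$ is nonexpansive and sends $z$ to $y$. Hence $\|y_{d_3(n)}-y\|\le\|x_{d(n)}-z\|\to0$. Finally, $(z,y)$ solves (1.1) by Lemma 2.2. ∎

Fix coefficients satisfying (C1) and (C2). Call a map $d$ with $1\le d(n)\le n$ *admissible* if (1.4) converges strongly to $P_\Gamma u$ for all data as in Theorem 3.1, all $u$ and $x_1$, all $\{r_n\}$ with $\inf r_n>0$, and all $d_1,d_2,d_3$ with composition $d$.

Our counterexamples use $H=C=\mathbf R$, $f=0$, $A=B=0$ and $S=\pm I$. For these data, (1.4) becomes
$$x_{n+1}=\alpha_nu+\beta_nx_n\pm\gamma_nx_{d(n)}.$$
Given $n_1<n_2<\cdots$, the associated *block delay* is defined by $d(n)=n_k$ for $n_k\le n<n_{k+1}$, and $d(n)=n$ for $n<n_1$. Put
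$$\rho_k=\rho(n_k,n_{k+1}),\qquad s_k=\sum_{j=n_k}^{n_{k+1}-1}\alpha_j\rho(j+1,n_{k+1})=a_{n_{k+1}}-\rho_ka_{n_k}.$$
For a block delay, the numbers $X_k=x_{n_k}$ and $e_{n_k}$ satisfy
$$X_{k+1}=s_ku+\rho_kX_k\pm(1-s_k-\rho_k)X_k,\qquad e_{n_{k+1}}=(1-s_k)e_{n_k}.\tag{3.9}$$
Also, $e_n\le e_{n_k}$ for $n_k\le n\le n_{k+1}$.

Long blocks thus remove the averaging that $\beta_n$ provides in (1.2). Without averaging, oscillating weights can destroy convergence; compare Suzuki's example for Halpern's iteration [19].

**Lemma 3.2.** *Put $h_k=a_{n_{2k}}$. Suppose that $\sum h_k=\infty$ and that, for some $\delta,K>0$ and all large $k$,*
$$a_{n_{2k-1}}\le(1-\delta)h_k,\qquad\rho_{2k-1}+\rho_{2k}\le Kh_k.$$
*Then the block delay satisfies (F). However, for $S=-I$ and $u=1$, the sequence $\{x_n\}$ diverges for every $x_1$.*

**Proof.** Since $a_n\to0$, we have $s_{2k-1}=h_k-o(h_k)$. Also $s_{2k-2}\le(1-\delta)h_k$ for large $k$. In particular $\sum s_k=\infty$, so (F) follows from (3.9).

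Let $S=-I$ and $u=1$. If $\{x_n\}$ converges, its limit is $0$, because $\alpha_n\to0$ and $\liminf\gamma_n>0$. By (3.9),
$$X_{k+1}+X_k=s_k+(s_k+2\rho_k)X_k.$$
Subtracting two consecutive identities and using $X_k\to0$, we find
$$X_{2k}-X_{2k-2}\ge\delta h_k-o(h_k+h_{k-1}).$$
Summation gives $X_{2k}\to\infty$, a contradiction. ∎

**Theorem 3.3.** *Assume (C1) and (C2).*

(a) *Every admissible $d$ satisfies (F).*

(b) *Every $d$ satisfying (F) is admissible if and only if (R) holds.*

**Proof.** (a) For $S=I$, $u=0$ and $x_1=1$, we have $x_n=e_n$ and $P_\Gamma u=0$.

(b) Sufficiency is Theorem 3.1. Suppose that (R) fails. Take ordered $\delta$-rises $(i_k,j_k)$ such that the numbers $q_k=a_{j_k}$ have infinite sum. We may discard those with $q_k=0$.

Let $P=\{k:q_{k+1}\le2q_k\}$. Since $\{q_k\}$ is bounded and positive, each $k\notin P$ is followed by a first element $p$ of $P$, and then $q_k\le2^{k-p}q_p$. Hence $\sum_kq_k\le2\sum_{p\in P}q_p$. So the sum of the $q_p$ diverges over the even elements of $P$ or over the odd ones. Keep the rises in a class with divergent sum, and list their endpoints as $n_1<n_2<\cdots$.

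If $p<p'$ are consecutive retained indices, then $p'\ge p+2$. Therefore
$$\rho(i_p,j_p)\le q_p/\delta,\qquad\rho(j_p,i_{p'})\le\rho(i_{p+1},j_{p+1})\le2q_p/\delta.$$
Lemma 3.2 applies with $K=3/\delta$. It gives a delay that satisfies (F) and is not admissible. ∎

**Corollary 3.4.** *Assume (C1), (C2), $\sum\alpha_n=\infty$ and $\liminf\beta_n>0$. Then every $d$ with $\sup_n(n-d(n))<\infty$ is admissible.*

**Proof.** Condition (S) is clear. Let $n-d(n)\le\tau$ with $\tau$ an integer, and let $\beta_n\ge b>0$ for large $n$. For $n>\tau$, put $E_n=\max_{n-\tau\le i\le n}e_i$. Then $e_{n+1}\le(1-\alpha_n)E_n$, so $\{E_n\}$ is nonincreasing. For $k>n$, we have $E_n-e_{k+1}\ge\beta_k(E_n-e_k)$. It follows that
$$E_{n+\tau+1}\le(1-b^\tau\alpha_n)E_n$$
for large $n$. Since $\sum\alpha_n$ diverges on some residue class modulo $\tau+1$, we get $E_n\to0$. Thus (F) holds, and Theorem 3.1 applies. ∎

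The case $d(n)=n$ contains [12, Theorem 3.1]. The restriction $\alpha_n<1$ is harmless there, since $x_1$ is arbitrary and finitely many steps may be discarded.

**Remark 3.5.** (1) Condition (R) holds if $t_n=\alpha_n/(1-\beta_n)$, defined for large $n$, has bounded variation. Indeed,
$$|a_{n+1}-a_n|=(1-\beta_n)|t_n-a_n|\le|t_n-a_n|-|t_{n+1}-a_{n+1}|+|t_{n+1}-t_n|.$$
So $\{a_n\}$ has bounded variation, and ordered $\delta$-rises satisfy $\delta\sum a_{j_k}\le\sum(a_{j_k}-a_{i_k})<\infty$. For $\beta_n=0$, this hypothesis is Wittmann's condition [20].

(2) Condition (R) also holds if $\liminf\beta_n>0$ and $\alpha_n=O(1/(n\log n))$, with no regularity assumption. In that case $a_n=O(1/(n\log n))$, and a $\delta$-rise far enough out satisfies $j-i\ge c\log j$ for some $c>0$. Hence $j_k\ge c'k\log k$ for some $c'>0$, and $a_{j_k}=O(1/(k\log^2k))$.

(3) The condition $\alpha_{n+1}/\alpha_n\to1$, used by Xu [22] for the undelayed Halpern iteration, does not imply (R). Take $\beta_n=\bar\beta<1$ and $\alpha_n=c(2+\sin\log n)/\log(n+1)$ with $c>0$ small. Then $a_n\sim\alpha_n/(1-\bar\beta)$. For large $k$, the integer parts of $\exp(2\pi k-\pi/2)$ and $\exp(2\pi k+\pi/2)$ form a $\frac12$-rise, and $a_{j_k}$ has order $1/k$.

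## 4. Applications

We now turn (F) into explicit conditions on the delays. In this section (C1) and (C2) remain in force, and $\beta_n=\bar\beta\in[0,1)$ is constant. The notation $\asymp$ means equality up to positive constant factors.

**Lemma 4.1.** *Condition (F) holds if there is a nondecreasing unbounded function $\Lambda$ on $\mathbf N$ such that $\Lambda(n+1)-\Lambda(d(n))\le\alpha_n$ for all large $n$.*

**Proof.** Choose $L$ so that $e_n\le L\exp(-\Lambda(n))$ on a sufficiently long initial segment. The bound then extends by induction, since
$$e_{n+1}\le(1-\alpha_n)L\exp(-\Lambda(d(n)))\le L\exp(-\Lambda(n+1)).\qquad∎$$

Let $\underline d:\mathbf N\to\mathbf N$ be nondecreasing and unbounded, with $\underline d(n)\le n$. As is customary for asynchronous methods (see [1, 15]), we divide time into epochs, beginning at
$$m_1=1,\qquad m_{k+1}=\min\{n:\underline d(n)>m_k\}.$$

**Theorem 4.2.** *Let $\beta_n=\bar\beta$, and let $\{\alpha_n\}$ be nonincreasing. Then all $d$ with $\underline d(n)\le d(n)\le n$ are admissible if and only if*
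$$\sum_k\alpha_{m_k}=\infty.$$

**Proof.** By Remark 3.5(1) and Theorem 3.3, admissibility is equivalent to (F).

Suppose that the series diverges. Put $\Lambda(n)=\frac12\sum_{i\le k}\alpha_{m_{i+1}}$ for $m_k\le n<m_{k+1}$. For such $n$ and $k\ge2$, we have $d(n)>m_{k-1}$. Hence
$$\Lambda(n+1)-\Lambda(d(n))\le\tfrac12(\alpha_{m_{k+1}}+\alpha_{m_{k+2}})\le\alpha_n,$$
and Lemma 4.1 applies.

Suppose that the series converges. The block delay with $n_k=m_k$ satisfies $d\ge\underline d$. In (3.9) we have $s_k\le\alpha_{m_k}/(1-\bar\beta)$, and $s_k<1$ because all $e_n$ are positive. Thus $\prod(1-s_k)>0$, and (F) fails. ∎

**Corollary 4.3.** *Let $\beta_n=\bar\beta$.*

(a) *Let $\alpha_n=cn^{-\nu}$, where $0<c<1-\bar\beta$ and $0<\nu\le1$. Let $K>0$ and $0\le\kappa<1$. Then all $d$ with $n-d(n)\le Kn^\kappa$ are admissible if and only if $\nu+\kappa\le1$.*

(b) *Every $d$ with $d(n)\to\infty$ is admissible for a suitable nonincreasing sequence $\{\alpha_n\}$.*

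**Proof.** (a) Take $\underline d(n)=\max\{1,\lceil n-Kn^\kappa\rceil\}$. Then $m_{k+1}-m_k\asymp m_k^\kappa$, so $m_k\asymp k^{1/(1-\kappa)}$. The series in Theorem 4.2 diverges exactly when $\nu\le1-\kappa$.

(b) Take $\underline d(n)=\min_{j\ge n}d(j)$, and put $\alpha_n=(1-\bar\beta)/(k+1)$ for $m_k\le n<m_{k+1}$. ∎

**Theorem 4.4.** *Let $\beta_n=\bar\beta$, and let $\{\alpha_n\}$ be nonincreasing with $\sum\alpha_n=\infty$. Let $\tau_1,\tau_2,\dots$ be independent identically distributed nonnegative integer random variables, and put $d(n)=\max\{1,n-\tau_n\}$. If $\mathbb E\tau_1<\infty$, then $d$ is almost surely admissible. If $\mathbb E\tau_1=\infty$, then $d$ is almost surely not admissible.*

**Proof.** Again admissibility is equivalent to (F). If $\mathbb E\tau_1=\infty$, the Borel–Cantelli lemma shows that almost surely $d(n)=1$ infinitely often. Then (F) fails.

Let $\mathbb E\tau_1<\infty$. Choose an integer $L$ with $\mathbb E\big[(\tau_1+1)\mathbf 1_{\{\tau_1>L\}}\big]<\frac14$. Call an integer *bad* if it lies in an interval $[d(n),n]$ with $\tau_n>L$, and *good* otherwise.

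Almost surely $\tau_n/n\to0$. So for large $N$, no interval $[d(n),n]$ with $n>2N$ meets $[1,N]$. By the strong law of large numbers, the number of bad integers in $[1,N]$ is then eventually at most
$$\sum_{n\le2N}(\tau_n+1)\mathbf 1_{\{\tau_n>L\}}\le N/2.$$
Thus the $k$-th good integer is at most $2k$ for large $k$. Since $\{\alpha_n\}$ is nonincreasing and not summable, the function
$$\Lambda(n)=\frac1{L+1}\sum_{i<n,\ i\text{ good}}\alpha_{i+L}$$
is unbounded. The difference $\Lambda(n+1)-\Lambda(d(n))$ vanishes if $\tau_n>L$, and it is at most $\alpha_n$ if $\tau_n\le L$. Lemma 4.1 completes the proof. ∎

If only the order of magnitude of $\alpha_n$ is prescribed, the threshold for the delays drops from a power of $n$ to a logarithm.

**Theorem 4.5.** *Let $\beta_n=\bar\beta\in(0,1)$ and $\nu\in(0,1)$. Put $L(n)=\nu\log n/\log(1/\bar\beta)$.*

(a) *If $\alpha_n\asymp n^{-\nu}$ and $n-d(n)-L(n)\to-\infty$, then $d$ is admissible.*

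(b) *There are $\alpha_n\asymp n^{-\nu}$ and $d$ with $n-d(n)\le L(n)$ such that (F) holds and $d$ is not admissible.*

**Proof.** (a) Lemma 4.1 with $\Lambda(n)=\log n$ gives (F). Moreover $a_{n+1}=O(n^{-\nu})=O(\bar\beta^{L(n)})$, which gives (S).

(b) Put $n_1=1$ and $n_{k+1}=n_k+\lfloor L(n_k)\rfloor+1$, and take the block delay. Then $n-d(n)\le L(n)$ and $\rho_k\le n_k^{-\nu}$. Also $n_{k+1}/n_k\to1$ and $n_k=O(k\log k)$. For $n_k\le n<n_{k+1}$, put
$$\alpha_n=\begin{cases}\frac12(1-\bar\beta)n_k^{-\nu},&k\text{ odd},\\ \frac14(1-\bar\beta)n_k^{-\nu},&k\text{ even}.\end{cases}$$
Since $a_{n_{k+1}}=\rho_ka_{n_k}+(1-\rho_k)\alpha_{n_k}/(1-\bar\beta)$, we have
$$a_{n_{2k}}\sim\tfrac12n_{2k}^{-\nu},\qquad a_{n_{2k-1}}\sim\tfrac14n_{2k}^{-\nu}.$$
The series $\sum n_{2k}^{-\nu}$ diverges because $\nu<1$. Hence Lemma 3.2 applies. ∎

In part (b), the coefficients satisfy Kumam's conditions and the ratio in (S) is bounded. So the requirement that this ratio tend to zero cannot be weakened to boundedness.
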